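\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,fullpage}
\usepackage{algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\KL}{KL}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cF}{\mathcal{F}}

\title{Superconvergence of the Hierarchical SVD on Blockwise Nearly
Low-Rank Data, and a Matching Order Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The hierarchical SVD of Iwen and Ong merges rank $d$ truncations of the
column blocks of a $D\times N$ matrix along a tree. We determine its
order of accuracy when every block has noise-to-signal ratio at most
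$\eps$ with respect to a common $d$-dimensional subspace. For small
$\eps$, it computes the dominant left singular subspace with error
$O(\eps^3)$ and the $d$ largest singular values with relative error
$O(\eps^4)$. The constants are bounded in terms of $d$ alone, whatever
the depth of the tree. With $r\le\eps^{-2}$ sweeps of the tree and
messages of $dD$ numbers, errors of order $(\eps/2)^{2r+1}$ and
$(\eps/2)^{4r}$ are attained in exact arithmetic. We prove matching lower
bounds for arbitrary protocols whose messages have up to $c(D-d)^2/r^4$
bits. The lower bound for the subspace allows randomization; the one for
the singular values concerns deterministic protocols.
\end{abstract}

\maketitle

\section{Introduction}

Let $A\in\R^{D\times N}$ have singular values
$\sigma_1\ge\sigma_2\ge\cdots$, and let $U\in\R^{D\times d}$, $d<D$,
contain its first $d$ left singular vectors. Suppose that the blocks in
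\[
A=\left[A^1|A^2|\cdots|A^M\right]
\]
reside on different machines. Iwen and Ong \cite{IO} approximate $U$ and
$\sigma_1,\dots,\sigma_d$ by truncating the SVD of each block, and then
repeatedly concatenating and truncating the scaled left singular vectors
along a tree. Each message has $dD$ entries, whereas a Gram matrix has
$D^2$. For a tree with $q$ levels they bound the Frobenius error, up to a
unitary factor on the right, by $(1+\sqrt2)^{q+1}-1$ times the optimal
rank $d$ error. Through standard perturbation theory, this bounds the
errors in the singular values and the subspace to first order in the
noise.

Their experiments suggest that much more is true. In
\cite[Table~2]{IO}, with eight levels, changing the tail parameter from
$0.1$ to $0.01$ reduces the singular vector error from
$1.3\times10^{-6}$ to $1.2\times10^{-9}$, and the singular value error
from $9.9\times10^{-9}$ to $9.6\times10^{-13}$.\footnote{Orders three and
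four predict these ratios if the trailing singular values shrink tenfold.
The parameter is labelled there as a squared norm and the spectra are not
listed, so we use the table only as motivation.} We ask what the order of
accuracy of the algorithm is, and whether a different algorithm could have
a higher one.

Several analyses of repeated truncation are available. Hackbusch
\cite{Ha} bounds the loss of quasi-optimality for general block
agglomeration, and Himpe, Leibner and Rave \cite{HLR} bound the squared
projection error on any tree by the sum of the squared local tolerances.
The closest upper bounds to ours are due to Chahlaoui, Gallivan and Van
Dooren \cite{CGV}. For the sequential incremental SVD they obtain errors
of second order in the discarded part, for both the left subspace and the
singular values. Multipass versions are studied in \cite{BGV}. For a
different one-round method, Charisopoulos, Benson and Damle \cite{CBD}
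obtain an aggregation error that is quadratic in the local perturbations.

The relevant lower bounds are of two kinds. Those in \cite{Wo,GLPW,BWZ}
allow arbitrary algorithms and count the bits needed for matrix
approximation, but do not give the accuracy attainable per round. Those in
\cite{SAR,BN} show that Krylov methods are essentially optimal for
algorithms that access the matrix through matrix--vector products. In
distributed convex optimization, Arjevani and Shamir \cite{AS} prove round
lower bounds under a structural restriction on the local computations, and
a quadratic bit lower bound for unrestricted algorithms with a single
round.

In this paper we assume that each block has noise-to-signal ratio at most
$\eps$, in the spectral norm, relative to a common subspace
(Definition~\ref{def:aligned}). Put $\kappa=1+\min\{q,d\}$. If
$\kappa\eps^2\le1/16$, the unmodified algorithm of \cite{IO} has subspace
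error $e_U$ and relative singular value error $e_\sigma$ satisfying
\[
e_U\le3\sqrt\kappa\,\eps^3,\qquad e_\sigma\le4\kappa\,\eps^4 .
\]
Our main result is that these orders cannot be raised with subquadratic
communication, and that each further sweep of the tree is worth exactly
two orders in $e_U$ and four in $e_\sigma$. Let $\eps\le1/2$ and
$r\eps^2\le1$. Every $r$-sweep protocol with messages of at most
$(D-d)^2/(200r^2)^2$ bits has worst-case errors
\[
e_U\ge\tfrac18(\eps/2)^{2r+1},\qquad e_\sigma\ge\tfrac1{40}(\eps/2)^{4r}.
\]
The first bound holds with probability at least $4/5$ for randomized
protocols, and the second holds for deterministic protocols. The messages
may be arbitrary functions of the data. For fixed $r$ and $d\le D/2$, they
may carry a constant fraction of a bit for every entry of the Gram matrix.
When $\kappa\eps^2\le1/16$, the hierarchical SVD followed by Chebyshev
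iteration meets both bounds up to factors $O(\sqrt\kappa)$ and
$O(\kappa)$.

The hard matrices split a tridiagonal chain between two parties, as in
\cite{AS}, but each link of our chain is a random rotation. The induction
over sweeps follows the pointer chasing argument of Nisan and Wigderson
\cite{NW}. A table of pointers has only $O(D\log D)$ bits, however, so it
would fit in one message of the hierarchical SVD. To reach quadratic
message lengths we follow a unit vector instead, and measure what is known
about it in the Wasserstein distance. Converting information into such a
distance is the transportation method of Marton \cite{Ma}.

Section~\ref{sec:upper} recalls the algorithm and proves the upper bounds,
allowing for rounded messages in the first sweep. Section~\ref{sec:lower}
describes the communication model and proves the lower bounds. It also
shows that a gap in the spectrum of $A$ alone does not permit third order.

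\section{The Order of Accuracy of the Hierarchical SVD}
\label{sec:upper}

The part of the Gram matrix discarded at a node has relative size
$\eps^2$, and its range is within an angle of about $\eps$ of being
orthogonal to the signal. It therefore removes only a fraction of about
$\eps^4$ of the signal. We show that this remains true after summing over
the whole tree.

\subsection{Mathematical Preliminaries}

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral,
Frobenius and nuclear norms, and $(H)_d$ for a best rank $d$ approximation
of $H$. If $Z$ has orthonormal columns, $Z_\perp$ completes it to an
orthogonal matrix. The errors of an orthonormal
$\hat U\in\R^{D\times d}$ and of estimates $\hat\sigma_j$ are
\[
e_U=\|\hat U\hat U^*-UU^*\|=\|\hat U_\perp^*U\|,\qquad
e_\sigma=\max_{j\le d}\frac{|\hat\sigma_j-\sigma_j|}{\sigma_j}.
\]
Thus $e_U$ is the sine of the largest principal angle between the
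subspaces.

\begin{definition}\label{def:aligned}
The block matrix $A$ is \emph{$\eps$-aligned}, $0<\eps<1$, if there is a
$Z\in\R^{D\times d}$ with orthonormal columns such that
\[
\|Z_\perp^*A^i\|\le\eps\,\sigma_d(Z^*A^i),\qquad i=1,\dots,M,
\]
and the weights $w_i:=\sigma_d(Z^*A^i)^2$ are not all zero.
\end{definition}

The algorithm does not know $Z$. The definition holds, for example, if
each $A^i$ is a rank $d$ matrix with the same range as $Z$, plus noise
whose norm is at most $\eps/(1+\eps)$ times the $d$th singular value of
that matrix. Nothing is assumed about the condition numbers or relative
sizes of the blocks.

For symmetric $H$, put $H^{11}=Z^*HZ$, $H^{12}=Z^*HZ_\perp$ and
$H^{22}=Z_\perp^*HZ_\perp$. The first lemma describes one truncation.

\begin{lemma}\label{lem:one}
Let $H\succeq0$ satisfy $H^{11}\succeq aI$ and $H^{22}\preceq bI$, where
$0\le b<a$. Put $s=\sqrt{b/a}\,/(1-b/a)$ and $E=H-(H)_d$. Then
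$\lambda_d(H)\ge a$ and $\|E\|=\lambda_{d+1}(H)\le b$. If $X$ contains the
last $D-d$ orthonormal eigenvectors of $H$, then $\|Z^*X\|\le s$.
Furthermore,
\[
\|E^{11}\|\le s^2\|E\|,\qquad \tr E^{22}\ge(1-s^2)\tr E .
\]
\end{lemma}

\begin{proof}
The eigenvalue bounds follow from the Courant--Fischer theorem. Write
$HX=X\Lambda'$, $X_1=Z^*X$ and $X_2=Z_\perp^*X$. The first block row gives
\[
X_1=(H^{11})^{-1}X_1\Lambda'-(H^{11})^{-1}H^{12}X_2 .
\]
Since $H\succeq0$, we have $(H^{12})^*(H^{11})^{-1}H^{12}\preceq H^{22}$,
and so $\|(H^{11})^{-1}H^{12}\|\le\sqrt{b/a}$. Hence
$\|X_1\|\le(b/a)\|X_1\|+\sqrt{b/a}$, that is, $\|X_1\|\le s$. The last two
claims follow from $E^{11}=X_1\Lambda'X_1^*$ and
$\tr E=\tr E^{11}+\tr E^{22}$.
\end{proof}

Throughout, $G=AA^*$, $\lambda_j=\sigma_j^2$ and $w=\sum_iw_i$. For
$\eps$-aligned $A$, the lemma applies to $G$ with $a=w$ and $b=\eps^2w$.
In particular,
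\begin{equation}\label{eq:gap}
\lambda_d\ge w,\qquad\lambda_{d+1}\le\eps^2w .
\end{equation}

\subsection{The Hierarchical Algorithm}

Fix a rooted tree of height $q\ge1$ whose leaves are the blocks. It need
not be balanced. We write $u\le v$ if $u$ belongs to the subtree rooted at
$v$, and $u<v$ if also $u\ne v$. Let $w_v$ and $G_v$ be the sums of $w_i$
and of $A^i(A^i)^*$ over the leaves $i\le v$.

Algorithm~\ref{alg:h} is the method of \cite{IO}. It is written with Gram
matrices only for the analysis. In practice a node sends a $D\times d$
factor of $K_v$, and its parent concatenates the factors.

\begin{algorithm}
\caption{The hierarchical SVD}\label{alg:h}
\begin{algorithmic}[1]
\FOR{each node $v$, children before parents}
\STATE Set $H_v=G_v$ if $v$ is a leaf. Otherwise set
$H_v=\sum_c(K_c+\Psi_c)$, summing over the children of $v$.
\STATE Keep $K_v=(H_v)_d$ and discard $E_v=H_v-K_v$.
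\ENDFOR
\STATE Return $\hat U$ and $\hat\sigma_1\ge\dots\ge\hat\sigma_d\ge0$ with
$K_{\rm root}=\hat U\,\mathrm{diag}(\hat\sigma_j^2)\,\hat U^*$.
\end{algorithmic}
\end{algorithm}

The symmetric matrix $\Psi_c$ represents the rounding of the message sent
by $c$, and is zero in exact arithmetic. We assume
\begin{equation}\label{eq:round}
K_c+\Psi_c\succeq0,\qquad\|\Psi_c\|_*\le\eps^4w_c/q .
\end{equation}
Nodes of equal height have disjoint sets of leaves, so
$\sum_{u<v}\|\Psi_u\|_*\le\eps^4w_v$ for every $v$.

\subsection{Theoretical Justification}

We first bound the total loss of signal. Recall that
$\kappa=1+\min\{q,d\}\ge2$.

\begin{lemma}\label{lem:loss}
Suppose that $A$ is $\eps$-aligned, that $\kappa\eps^2\le1/16$, and that
\eqref{eq:round} holds. Then every node $v$ satisfies
\begin{equation}\label{eq:loss}
\sum_{u\le v}\|E_u^{11}\|\le1.2\,\kappa\eps^4w_v .
\end{equation}
\end{lemma}

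\begin{proof}
Note that $\eps^2\le1/32$. If $w_v=0$, all blocks below $v$ have range in
$\range(Z)$ and nothing is rounded or discarded there. We may therefore
ignore such nodes. We prove by induction that \eqref{eq:loss} holds and
that Lemma~\ref{lem:one} applies to $H_v$ with
$b=\frac{33}{32}\eps^2w_v$ and $s^2\le1.12\,\eps^2$.

Assume this for all $u<v$. The identity
$H_v=G_v-\sum_{u<v}E_u+\sum_{u<v}\Psi_u$ and \eqref{eq:loss} for the
children of $v$ give
\[
H_v^{11}\succeq(1-1.2\kappa\eps^4-\eps^4)w_vI\succeq\tfrac{255}{256}w_vI,
\qquad
H_v^{22}\preceq(\eps^2+\eps^4)w_vI\preceq\tfrac{33}{32}\eps^2w_vI .
\]
Thus $b/a\le1.04\,\eps^2$ and $s^2\le1.12\,\eps^2\le0.035$.

We now estimate $\sum_{u\le v}\|E_u\|$ in two ways. Summing
$\|E_u\|\le\frac{33}{32}\eps^2w_u$ over each of the at most $q+1$ heights
bounds it by $\frac{33}{32}(q+1)\eps^2w_v$.

For the second estimate, the leaves contribute at most $\eps^2w_v$. At a
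leaf $i$, the matrix $K_i^{22}\preceq\eps^2w_iI$ has rank at most $d$.
Taking the trace of the $22$ block in
\[
0\preceq K_v=\sum_{\text{leaves }i\le v}K_i
-\sum_{\text{internal }u\le v}E_u+\sum_{u<v}\Psi_u
\]
therefore shows that
$\sum_{\text{internal }u\le v}\tr E_u^{22}\le(d+\eps^2)\eps^2w_v$. By
Lemma~\ref{lem:one}, $\|E_u\|\le\tr E_u^{22}/0.965$. The internal nodes
thus contribute at most $1.07\,d\eps^2w_v$.

Together the two estimates give
$\sum_{u\le v}\|E_u\|\le1.07\,\kappa\eps^2w_v$. Since
$\|E_u^{11}\|\le1.12\,\eps^2\|E_u\|$, inequality \eqref{eq:loss} follows.
\end{proof}

Both orders of accuracy follow from this estimate.

\begin{thm}\label{thm:one}
Suppose that $A$ is $\eps$-aligned, that $\kappa\eps^2\le1/16$, and that
\eqref{eq:round} holds. Then the output of Algorithm~\ref{alg:h} satisfies
\[
e_U\le3\sqrt\kappa\,\eps^3,\qquad
|\hat\sigma_j^2-\sigma_j^2|\le4\kappa\eps^4\sigma_d^2\quad(j\le d).
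\]
In particular, $e_\sigma\le4\kappa\eps^4$.
\end{thm}

\begin{proof}
Let $K=K_{\rm root}$, $E=\sum_uE_u\succeq0$ and
$\Psi=\sum_{u<{\rm root}}\Psi_u$. Then $G=K+E-\Psi$ and
$\|\Psi\|\le\eps^4w$. Lemma~\ref{lem:loss} and $E\preceq G+\Psi$ give
\[
\|E^{11}\|\le1.2\kappa\eps^4w,\qquad\|E^{22}\|\le1.04\,\eps^2w,\qquad
\|E\|\le\|E^{11}\|+\|E^{22}\|\le1.12\,\eps^2w .
\]
Lemma~\ref{lem:one} applied to $G$ shows that
$\|Z_\perp^*U\|^2=\|Z^*U_\perp\|^2\le1.12\,\eps^2$. As $\kappa\ge2$,
\[
\|E^{1/2}U\|\le\|E^{1/2}Z\|+\|E^{1/2}Z_\perp\|\,\|Z_\perp^*U\|
\le\sqrt{3.5\,\kappa w}\;\eps^2 .
\]
It follows that $\|EU\|\le2\sqrt\kappa\,\eps^3w$.

Write $GU=U\Lambda$, so that $\Lambda\succeq wI$ by \eqref{eq:gap}. Since
$\hat U_\perp^*K=0$, we have
$\hat U_\perp^*U\Lambda=\hat U_\perp^*(E-\Psi)U$. Hence
$e_U\le2\sqrt\kappa\,\eps^3+\eps^4\le3\sqrt\kappa\,\eps^3$.

For the singular values, we have
$U^*KU\succeq\Lambda-(3.5\kappa+1)\eps^4wI$ and $K\preceq G+\eps^4wI$.
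Interlacing and Weyl's inequality give
$\lambda_j-4\kappa\eps^4w\le\hat\sigma_j^2\le\lambda_j+\eps^4w$. Finally,
$w\le\sigma_d^2$.
\end{proof}

\begin{remark}\label{rem:bits}
If all $w_i\ge1$ and $\|A\|\le\chi$, then \eqref{eq:round} is met by
rounding each entry of the transmitted factors to $O(\log(Dq\chi/\eps))$
bits. Indeed, a factor $F$ has $\|F\|_F^2\le2d\chi^2$, and replacing it by
$F+\Delta$ changes $FF^*$ by at most
$2\|F\|_F\|\Delta\|_F+\|\Delta\|_F^2$ in nuclear norm. For such data,
Theorem~\ref{thm:one} needs messages of only
$O(dD\log(Dq\chi/\eps))$ bits.
\end{remark}

Further sweeps can be spent on classical Chebyshev iteration \cite{Sa}. In
each one the root broadcasts a $D\times d$ matrix $Y$, and the products
$A^i(A^i)^*Y$ are summed up the tree.

\begin{thm}\label{thm:many}
Suppose that $A$ is $\eps$-aligned for a known $\eps$ with
$\kappa\eps^2\le1/16$ and $r\eps^2\le1$. In exact arithmetic, $r$ sweeps
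with messages of $dD$ numbers suffice to obtain, deterministically,
\[
e_U\le C\sqrt\kappa\,(\eps/2)^{2r+1},\qquad
e_\sigma\le C\kappa\,(\eps/2)^{4r},
\]
where $C$ is an absolute constant.
\end{thm}

\begin{proof}
The case $r=1$ is Theorem~\ref{thm:one}, so let $r\ge2$. Run
Algorithm~\ref{alg:h}, and use the other sweeps to compute
$G\hat U,\dots,G^{r-1}\hat U$. By Theorem~\ref{thm:one},
$\range(\hat U)=\range(U+U_\perp\Gamma)$ with
$\|\Gamma\|\le4\sqrt\kappa\,\eps^3$.

Set $b=\eps^2\hat\sigma_d^2/(1-\eps^2/4)$. Theorem~\ref{thm:one} and
$K_{\rm root}\preceq G$ give
$(1-\eps^2/4)\lambda_d\le\hat\sigma_d^2\le\lambda_d$, and so
\[
\lambda_{d+1}\le\eps^2\lambda_d\le b\le\eps^2\lambda_d/(1-\eps^2/4).
\]
Let $p_m(x)=T_m(2x/b-1)$, where $T_m$ is the Chebyshev polynomial of
degree $m\le r-1$. Then $|p_m|\le1$ on $[0,b]$. Since
$T_m(z)\ge\frac12(2z-1)^m$ for $z\ge1$, every $x\ge\lambda_d$ satisfies
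\[
p_m(x)\ge\tfrac12(4/\eps^2-4)^m\ge\tfrac16(2/\eps)^{2m}.
\]
The last step uses $m\eps^2\le1$ and $\eps^2\le1/32$. Writing
$GU_\perp=U_\perp\Lambda_\perp$, we find that
$\range(p_m(G)\hat U)=\range(U+U_\perp\Gamma_m)$, where
\[
\Gamma_m=p_m(\Lambda_\perp)\,\Gamma\,p_m(\Lambda)^{-1},\qquad
\|\Gamma_m\|\le192\sqrt\kappa\,(\eps/2)^{2m+3}.
\]
The choice $m=r-1$ gives the required subspace.

For the singular values, let $Y=p_{r-2}(G)\hat U$. The root knows $Y$ and
$GY$, so it can compute the eigenvalues $\tilde\lambda_j$ of the pencil
$(Y^*G^2Y,\;Y^*GY)$. These are the Ritz values of $G$ on
$\range(G^{1/2}Y)=\range(U+U_\perp\Gamma')$, where
\[
\Gamma'=\Lambda_\perp^{1/2}\Gamma_{r-2}\Lambda^{-1/2},\qquad
\|\Gamma'\|\le\eps\|\Gamma_{r-2}\|\le384\sqrt\kappa\,(\eps/2)^{2r}.
\]
By the Courant--Fischer theorem,
$\lambda_j/(1+\|\Gamma'\|^2)\le\tilde\lambda_j\le\lambda_j$. Returning
$\tilde\lambda_j^{1/2}$ gives $e_\sigma\le\|\Gamma'\|^2$.
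\end{proof}

\section{An Order Barrier for Arbitrary Protocols}
\label{sec:lower}

\subsection{Communication Model}

Fix any tree whose root has at least two children.

\begin{definition}\label{def:protocol}
In each sweep of an \emph{$r$-sweep protocol with $B$-bit messages}, every
node other than the root sends $B$ bits to its parent, after hearing from
its own children. A message is any measurable function of what the sender
has received so far and, at a leaf, of its block. Between sweeps the root
may broadcast everything it knows, free of charge. The root holds no
block, and it produces the output after sweep $r$. In a \emph{randomized}
protocol, all nodes also share a random string independent of the input.
\end{definition}

We will place the data below two children of the root and treat these two
subtrees as two players. Only their messages to the root are counted, so
the bounds do not deteriorate as $M$ grows.

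\subsection{Following a Vector through Random Rotations}

Let $\mu$ be Haar measure on $SO(n)$, and let $\nu$ be the uniform
probability measure on the unit sphere of $\R^n$. Let $\cW$ denote the
quadratic Wasserstein distance, taken with respect to the Frobenius norm
for matrices and the Euclidean norm for vectors. We use the following
transportation inequality: for $n\ge3$ and every probability measure
$\mu'$ on $SO(n)$,
\begin{equation}\label{eq:T2}
\cW(\mu',\mu)^2\le\frac{8}{n-2}\,\KL(\mu'\,\|\,\mu).
\end{equation}
Indeed, in the metric induced by the Frobenius norm, $SO(n)$ has Ricci
curvature $(n-2)/4$ \cite[Appendix~F]{AGZ}. On a compact connected manifold
with Ricci curvature at least $k>0$, the Bakry--\'Emery criterion and the
Otto--Villani theorem \cite{OV} give $\cW^2\le(2/k)\KL$ for the normalized
volume and the geodesic distance. The geodesic distance dominates the
Frobenius distance.

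We also use that a $1$-Lipschitz function $\varphi$ on the sphere
satisfies
\begin{equation}\label{eq:lip}
\|\varphi\|_{L^2(\pi)}\le\|\varphi\|_{L^2(\nu)}+\cW(\pi,\nu)
\end{equation}
for every probability measure $\pi$. This is Minkowski's inequality
applied to an optimal coupling.

Now let $W_1,\dots,W_{r+1}$ be independent with law $\mu$. Fix a unit
vector $x_0$ and put $x_t=W_tx_{t-1}$. The \emph{odd} player holds the
$W_t$ with $t$ odd, and the \emph{even} player holds the others. In each
of $r$ rounds the players simultaneously announce $B$ bits each, as
deterministic functions of their own matrices and the earlier
announcements. Let $\Pi_t$ be the transcript of the first $t$ rounds. The
players can follow the chain one step per round. The next lemma shows that
they cannot get a step ahead.

\begin{lemma}\label{lem:chase}
Let $B\ge1$, and let $n\ge50r\sqrt B$ be even.
\begin{enumerate}
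\item[(a)] Every $\hat x\in\R^n$ that is a measurable function of
$(W_1,\dots,W_r,\Pi_r)$ satisfies $\|\hat x-x_{r+1}\|\ge1/2$ with
probability at least $4/5$.
\item[(b)] Let $Q$ be a fixed orthogonal projector of rank $n/2$. There
are two inputs with the same $W_1,\dots,W_r$ and the same transcript such
that $\|Qx_{r+1}\|^2\ge3/4$ for one and $\|Qx_{r+1}\|^2\le1/4$ for the
other.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\cF_t=(W_1,\dots,W_t,\Pi_t)$, with $\cF_0$ trivial. For
$1\le t\le r$, let $\cF_t'$ consist of $\cF_{t-1}$ and the round $t$
message of the player who holds $W_{t+1}$.

The inputs that produce prescribed messages form a product set. Hence the
two players' inputs are conditionally independent given $\cF_{t-1}$, and
also given $\cF_t'$. Passing from $\cF_{t-1}$ to $\cF_t'$ reveals only a
function of the input of the holder of $W_{t+1}$. Passing from $\cF_t'$ to
$\cF_t$ reveals only a function of the input of the holder of $W_t$.
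Therefore
\begin{align*}
\pi_t&:=\Law(x_t\mid\cF_{t-1})=\Law(x_t\mid\cF_t'),\\
\mu_t&:=\Law(W_{t+1}\mid\cF_t')=\Law(W_{t+1}\mid\cF_t).
\end{align*}
Define
\[
\delta_t^2=\Ex\,\cW\big(\Law(x_{t+1}\mid\cF_t),\nu\big)^2,\qquad
\gamma_t^2=\frac1n\,\Ex\,\cW(\mu_t,\mu)^2 .
\]
Since $x_1$ is uniform, $\delta_0=0$.

We claim that $\delta_t\le\delta_{t-1}+\gamma_t$. Condition on $\cF_t'$,
and let $(W,V)$ be an optimal coupling of $\mu_t$ and $\mu$. For a fixed
unit vector $x$, put $\varphi(x)=\cW(\Law(Wx),\nu)$. This function is
$1$-Lipschitz because $W$ is an isometry. Since $Vx$ has law $\nu$,
\[
\|\varphi\|_{L^2(\nu)}^2\le\int\Ex\|(W-V)x\|^2\,d\nu(x)
=\frac1n\cW(\mu_t,\mu)^2 .
\]
The identities for $\mu_t$ and $\pi_t$ give
$\delta_t^2=\Ex\,\varphi(x_t)^2=\Ex\|\varphi\|^2_{L^2(\pi_t)}$. The claim
now follows from \eqref{eq:lip} and Minkowski's inequality.

Next we bound the $\gamma_t$. Write $I$ for mutual information. As the
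rotations are independent,
\[
\Ex\,\KL(\mu_t\|\mu)=I(W_{t+1};\cF_t)
\le I(W_{t+1};\Pi_r\mid W_1,\dots,W_t).
\]
By the chain rule, the sum of these terms is at most the entropy of
$\Pi_r$, which is at most $2rB\ln2$. Inequality \eqref{eq:T2} and the
Cauchy--Schwarz inequality give
\begin{equation}\label{eq:gamma}
\delta_r\le\delta_{r-1}+\gamma_r\le\sum_{t=1}^r\gamma_t
\le\left(\frac{16r^2B\ln2}{n(n-2)}\right)^{1/2}
\le\frac{5r\sqrt B}{n}\le\frac1{10}.
\end{equation}

To prove (a), condition on $\cF_r$ and couple $x_{r+1}$ optimally with
$x'\sim\nu$. The event $\|x_{r+1}-x'\|\ge1/2$ has overall probability at
most $4\delta_r^2\le1/25$. Outside this event,
$\|\hat x-x_{r+1}\|<1/2$ implies $\|\hat x\|>1/2$ and
$\|\hat x-x'\|<1$. These in turn imply
$\langle\hat x/\|\hat x\|,x'\rangle>1/4$. Given $\cF_r$, that inner
product is symmetric with variance $1/n$, so it exceeds $1/4$ with
probability at most $8/n\le4/25$. Adding the two probabilities proves (a).

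To prove (b), condition on $\cF_r'$ and define the $1$-Lipschitz functions
\[
\psi_+(x)=\min_{W\in\operatorname{supp}\mu_r}\|(I-Q)Wx\|,\qquad
\psi_-(x)=\min_{W\in\operatorname{supp}\mu_r}\|QWx\| .
\]
Let $(W,V)$ be an optimal coupling of $\mu_r$ and $\mu$. Independently, let
$z$ be a uniform unit vector in $\range(Q)$. Then $V^*z\sim\nu$ and
$\psi_+(W^*z)=0$ almost surely, so
\[
\|\psi_+\|_{L^2(\nu)}^2\le\Ex\|(W-V)^*z\|^2\le\frac2n\cW(\mu_r,\mu)^2 .
\]
Taking $z$ in $\ker Q$ gives the same bound for $\psi_-$. By
\eqref{eq:lip} and \eqref{eq:gamma},
\[
\Ex\left[\psi_+(x_r)^2+\psi_-(x_r)^2\right]
\le2(\delta_{r-1}+\sqrt2\,\gamma_r)^2\le\tfrac1{25}.
\]
With positive probability, then, both $\psi_+(x_r)$ and $\psi_-(x_r)$ are
less than $1/2$. For such a value of $\cF_r$, the open sets
$\{W:\|(I-Q)Wx_r\|<1/2\}$ and $\{W:\|QWx_r\|<1/2\}$ both have positive
measure under $\mu_r=\Law(W_{r+1}\mid\cF_r)$. Almost surely each of them
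therefore contains a value of $W_{r+1}$ consistent with $\cF_r$. These two
values give the required inputs.
\end{proof}

\subsection{A Family of Aligned Matrices}

We now encode the chain in a dominant eigenvector. Fix $0<\eps<1$ and
$0<\theta\le\eps/2$, and put $h=\eps^2/2$. Consider the orthogonal sum of
a line $\R e_0$ and $L$ copies of $\R^n$, called layers. Given rotations
$W_1,\dots,W_L$ and an orthogonal projector $R$ on $\R^n$, define positive
semidefinite matrices
\begin{align*}
C_1&=\begin{pmatrix}1&\theta x_1^*\\ \theta x_1&hI\end{pmatrix}
&&\text{on $\R e_0$ and layer $1$},\\
C_t&=h\begin{pmatrix}I&W_t^*\\ W_t&I\end{pmatrix}
&&\text{on layers $t-1$ and $t$},\quad2\le t\le L,\\
C_{L+1}&=2hR&&\text{on layer $L$},
\end{align*}
each extended by zero. Set
\[
G_{\rm odd}=\sum_{t\text{ odd}}C_t,\qquad
G_{\rm even}=e_0e_0^*+\sum_{t\text{ even}}C_t .
\]
Terms of equal parity act on disjoint layers. Each of these two matrices
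therefore has $e_0$ diagonal entry $1$, and its compression to the layers
has norm at most $2h=\eps^2$.

Let $S$ be the compression of $G_{\rm odd}+G_{\rm even}$ to the layers, so
that $\|S\|\le2\eps^2<2$. Regard $x_t$ as a vector in layer $t$. For
$\lambda\ge2$ define
\[
y(\lambda)=\theta(\lambda I-S)^{-1}x_1,\qquad
f_\lambda(z)=\frac{h}{\lambda-2h-hz}.
\]
Since $\lambda-3h>1/2$, the map $f_\lambda$ is increasing on $[-1,1]$, and
\begin{equation}\label{eq:f}
f_\lambda([-1,1])\subset[h/\lambda,\;\eps^2],\qquad
f_\lambda(z)-f_\lambda(z')=f_\lambda(z)f_\lambda(z')(z-z').
\end{equation}
We write $f_\lambda^j$ for its $j$th iterate, and $y_t$ for layer $t$ of
$y$.

\begin{lemma}\label{lem:chain}
Let $p=\|Rx_L\|^2$ and
\[
\Phi_p(\lambda)=\lambda-2-\frac{\theta^2}{h}
\left(pf_\lambda^L(1)+(1-p)f_\lambda^L(-1)\right),\qquad\lambda\ge2 .
\]
\begin{enumerate}
\item[(a)] We have $\|y_t(\lambda)\|\le2\theta\eps^{2(t-1)}$ and
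$\Phi_p'(\lambda)=1+\|y(\lambda)\|^2$.
\item[(b)] If $R=I$, then $y_t(\lambda)=\eta_tx_t$ for scalars $\eta_t$
that do not depend on the rotations, and
$\eta_L=(\theta/h)\prod_{j=1}^Lf_\lambda^j(1)$.
\item[(c)] The largest eigenvalue $\lambda_*$ of
$G_{\rm odd}+G_{\rm even}$ is the unique zero of $\Phi_p$. It lies in
$[2,2+2\theta^2]$ and has eigenvector $e_0+y(\lambda_*)$. All other
eigenvalues are at most $2\eps^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The matrix $S$ is block tridiagonal with subdiagonal blocks $hW_t$. Its
diagonal blocks are $2hI$, except for the last, which is $2hI+h(2R-I)$.
Put $x_L^+=Rx_L$, $x_L^-=(I-R)x_L$ and $x_{t-1}^\pm=W_t^*x_t^\pm$. Then
$x_t=x_t^++x_t^-$ is an orthogonal decomposition with $\|x_t^+\|^2=p$.

The vector with layers $\eta_t^+x_t^++\eta_t^-x_t^-$ solves
$(\lambda I-S)y=\theta x_1$ provided that
\[
(\lambda-2h)\eta_t^\pm=h\eta_{t-1}^\pm+h\eta_{t+1}^\pm\quad(1\le t\le L),
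\qquad\eta_0^\pm=\theta/h,\qquad\eta_{L+1}^\pm=\pm\eta_L^\pm .
\]
These equations are satisfied by taking
$\eta_t^\pm/\eta_{t-1}^\pm=f_\lambda^{L+1-t}(\pm1)$. This proves (b), and
with \eqref{eq:f} it proves the bound on $\|y_t\|$. It also shows that
\[
\Phi_p(\lambda)=\lambda-2-\theta^2\langle x_1,(\lambda I-S)^{-1}x_1\rangle .
\]
Differentiating completes the proof of (a).

For (c), the $e_0$ diagonal entry gives $\lambda_*\ge2$, and interlacing
bounds the other eigenvalues by $\|S\|$. Since $\lambda_*>\|S\|$, the
eigenvector has a nonzero $e_0$ coordinate, which we scale to $1$. The
eigenvalue equation then says that the remaining part is $y(\lambda_*)$
and that $\Phi_p(\lambda_*)=0$. The zero is unique by (a). Finally,
$\lambda_*-2=\theta\langle x_1,y_1\rangle\le2\theta^2$.
\end{proof}

To obtain an input for target rank $d$, add $d-1$ coordinates on which
$G_{\rm odd}$ and $G_{\rm even}$ both equal $2I$, and pad with zeros to
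dimension $D\ge d+Ln$. Choose two children of the root, with $M_1$ and
$M_2$ leaves in their subtrees. Give each leaf of the first subtree the
block $(G_{\rm odd}/M_1)^{1/2}$, and each leaf of the second the block
$(G_{\rm even}/M_2)^{1/2}$. Any other blocks are zero.

The resulting $A$ is $\eps$-aligned, with $Z$ spanning $e_0$ and the $d-1$
added coordinates. Because $\lambda_*<4$, we have $\sigma_d^2=\lambda_*$,
and
\begin{equation}\label{eq:proj}
UU^*e_0=\frac{e_0+y(\lambda_*)}{1+\|y(\lambda_*)\|^2}.
\end{equation}

\subsection{The Lower Bounds}

We can now prove the main result. Its last part covers all $\eps<1$, and
involves
\[
\rho=\frac{1-\sqrt{1-\eps^2}}{1+\sqrt{1-\eps^2}},
\]
which is the convergence factor of Chebyshev iteration when
$\lambda_{d+1}/\lambda_d=\eps^2$.

\begin{thm}\label{thm:lower}
Let $r\ge1$ and $0<\eps<1$. Consider an $r$-sweep protocol with $B$-bit
messages, on a tree whose root has at least two children, where
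\[
1\le B\le\left(\frac{D-d}{200\,r^2}\right)^2 .
\]
\begin{enumerate}
\item[(i)] Suppose that $\eps\le1/2$ and $r\eps^2\le1$. Even if the
protocol is randomized, there is an $\eps$-aligned input on which
$e_U\ge\frac18(\eps/2)^{2r+1}$ with probability at least $4/5$.
\item[(ii)] Suppose that $\eps\le1/2$, $r\eps^2\le1$, and the protocol is
deterministic. Then there is an $\eps$-aligned input on which
$e_\sigma\ge\frac1{40}(\eps/2)^{4r}$.
\item[(iii)] For all $\eps$ and $r$, and even if the protocol is
randomized, there is an $\eps$-aligned input on which
$e_U\ge\eps\rho^r/(100r)$ with probability at least $4/5$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $n$ be the largest even integer not exceeding $(D-d)/(r+1)$. Then
$n\ge100r\sqrt B-2\ge50r\sqrt B$. In the inputs below, $G_{\rm odd}$
depends only on the odd player's rotations, and $G_{\rm even}$ only on the
even player's. Each player can simulate one of the two subtrees, and both
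can simulate the rest of the tree from the transcript. Once its random
string is fixed, the protocol is therefore of the kind treated in
Lemma~\ref{lem:chase}.

For (i) and (iii), take $L=r+1$ and $R=I$. By Lemma~\ref{lem:chain} and
\eqref{eq:proj}, the last layer of $UU^*e_0$ is $\alpha x_{r+1}$, where
\[
\alpha=\frac{\eta_{r+1}}{1+\|y(\lambda_*)\|^2}
\]
does not depend on the rotations. Let $\hat x$ be the last layer of
$\alpha^{-1}\hat U\hat U^*e_0$. Then $\|\hat x-x_{r+1}\|\le e_U/\alpha$.
By Lemma~\ref{lem:chase}(a), for each random string we have
$e_U\ge\alpha/2$ with probability at least $4/5$ over the rotations. By
averaging, some fixed input has $e_U\ge\alpha/2$ with probability at least
$4/5$ over the random string. It remains to estimate $\alpha$.

For (i), choose $\theta=\eps/2$. Lemma~\ref{lem:chain} gives
\begin{equation}\label{eq:small}
\lambda_*\le2+\frac{\eps^2}2\le\frac{17}8,\qquad
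\frac h{\lambda_*}\ge(\eps/2)^2e^{-\eps^2/4},\qquad
\|y(\lambda)\|^2\le\frac{\eps^2}{1-\eps^4}\le\frac4{15}\quad(\lambda\ge2).
\end{equation}
By \eqref{eq:f}, $\eta_{r+1}\ge(\theta/\lambda_*)(h/\lambda_*)^r$. Using
$r\eps^2\le1$, we conclude that
\[
\frac\alpha2\ge\frac12\cdot\frac{15}{19}\cdot\frac8{17}\,e^{-1/4}
(\eps/2)^{2r+1}\ge\frac18(\eps/2)^{2r+1}.
\]

For (iii), choose $\theta=\eps/(2r)$. Then $\lambda_*\le5/2$ and
$\|y(\lambda_*)\|^2\le4\theta^2(r+1)\le2$. The map $f_{\lambda_*}$ has the
fixed point $\xi=e^{-2\beta}\in(0,1)$, where
$\cosh^2\beta=\lambda_*/(2\eps^2)$. By monotonicity,
$f_{\lambda_*}^j(1)\ge\xi$ for all $j$. Bounding one factor by
$h/\lambda_*$ and the others by $\xi$ gives
$\eta_{r+1}\ge(\theta/\lambda_*)\xi^r$. Now $\rho=e^{-2\beta_0}$ with
$\cosh\beta_0=1/\eps$, and
\[
\cosh\beta\le\sqrt{1+\theta^2}\,\cosh\beta_0
\le\cosh\theta\,\cosh\beta_0\le\cosh(\beta_0+\theta).
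\]
Hence $\xi^r\ge\rho^re^{-2r\theta}\ge\rho^r/e$. It follows that
$\alpha/2\ge\eps\rho^r/(30er)\ge\eps\rho^r/(100r)$.

For (ii), take $L=r$, $\theta=\eps/2$ and $R=W_{r+1}^*QW_{r+1}$, with $Q$
as in Lemma~\ref{lem:chase}(b). The term $C_{r+1}$ belongs to the holder
of $W_{r+1}$, as it must, and $\|Rx_r\|=\|Qx_{r+1}\|$. That lemma gives
two inputs with the same output and with parameters $p\ge3/4$ and
$p'\le1/4$. Let $\lambda_*$ and $\lambda_*'$ be their eigenvalues from
Lemma~\ref{lem:chain}(c). The estimates \eqref{eq:small} hold for both
inputs.

Iterating the identity in \eqref{eq:f} gives
$f_\lambda^r(1)-f_\lambda^r(-1)\ge2(h/\lambda)^{2r}$. Since
$\theta^2/h=1/2$,
\[
\Phi_{p'}(\lambda_*)=\Phi_{p'}(\lambda_*)-\Phi_p(\lambda_*)
\ge(p-p')(h/\lambda_*)^{2r}\ge\tfrac12e^{-1/2}(\eps/2)^{4r}.
\]
The function $\Phi_{p'}$ vanishes at $\lambda_*'$ and has derivative
between $1$ and $19/15$. Thus
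$\lambda_*-\lambda_*'\ge0.23\,(\eps/2)^{4r}$. On one of the two inputs,
the common output $\hat\sigma_d$ has relative error at least
\[
\frac{\sqrt{\lambda_*}-\sqrt{\lambda_*'}}{\sqrt{\lambda_*}+\sqrt{\lambda_*'}}
\ge\frac{\lambda_*-\lambda_*'}{4\lambda_*}\ge\frac1{40}(\eps/2)^{4r}.
\qedhere
\]
\end{proof}

Comparing this with Theorem~\ref{thm:many} shows how much room for
improvement remains.

\begin{coro}
Let $\kappa\eps^2\le1/16$ and $r\eps^2\le1$, and let the tree and $B$ be as
in Theorem~\ref{thm:lower}. On $\eps$-aligned inputs, no randomized
$r$-sweep protocol with $B$-bit messages and success probability above
$1/5$ improves the subspace guarantee of Theorem~\ref{thm:many} by more
than a factor $O(\sqrt\kappa)$. No deterministic one improves its singular
value guarantee by more than a factor $O(\kappa)$. For $r=1$ these
statements apply to the unmodified hierarchical SVD.
\end{coro}

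\begin{remark}
For $r=1$, Theorem~\ref{thm:lower} remains true if the root can read all
of the odd player's blocks. Those blocks depend only on $W_1$, and both
parts of Lemma~\ref{lem:chase} allow $W_1$ to be revealed. The barrier
therefore also applies to one-pass streaming algorithms with $B$ bits of
memory, by presenting the even player's columns first.
\end{remark}

Our last result shows that the blockwise assumption cannot be replaced by
the gap condition $\sigma_{d+1}\le\eps\sigma_d$ that it implies.

\begin{thm}
Let $d=r=1$ and $0<\eps<1$, and let the tree and $B$ be as in
Theorem~\ref{thm:lower}. For every randomized protocol there is an input
with $\sigma_2\le\eps\sigma_1$ on which $e_U\ge\eps^2/6$ with probability
at least $4/5$.
\end{thm}

\begin{proof}
Use two layers, with $n$ as before, and replace the two Gram matrices by
$G_{\rm odd}=x_1x_1^*$ and $G_{\rm even}=C_2$. Then $\lambda_1\ge1$ and
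$\lambda_2\le\|C_2\|=\eps^2$. The span of $x_1$ and $x_2$ is invariant,
and $G$ acts on it as
$\left(\begin{smallmatrix}1+h&h\\h&h\end{smallmatrix}\right)$. This matrix
has an eigenvalue exceeding $1$, which must be $\lambda_1$. The second
layer of $UU^*x_1$ is therefore $\alpha x_2$, with
$\alpha=h/\sqrt{1+4h^2}$. Apply Lemma~\ref{lem:chase}(a) to the second
layer of $\alpha^{-1}\hat U\hat U^*x_1$, and average as before. This gives
$e_U\ge\alpha/2\ge\eps^2/6$ with probability at least $4/5$.
\end{proof}

\section{Concluding Remarks}

On $\eps$-aligned data with $\kappa\eps^2\le1/16$, the hierarchical SVD is
accurate to third order in the subspace and to fourth order in the
singular values, at any depth. For fixed $d$, a deterministic method can
raise these orders only with more sweeps or with messages of quadratic
length. The same holds for randomized methods in the case of the subspace.

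Three questions remain open here. We have not determined the best
dependence on $\kappa$ in Theorem~\ref{thm:one}. The singular value lower
bound uses two exceptional inputs with a common transcript, and its proof
does not extend to randomized protocols. Finally, we do not know whether
the factor $r^{-4}$ in the admissible message length can be improved.

\begin{thebibliography}{99}

\bibitem{AGZ} G.~W. Anderson, A.~Guionnet, and O.~Zeitouni.
\emph{An Introduction to Random Matrices}. Cambridge University Press, 2010.

\bibitem{AS} Y.~Arjevani and O.~Shamir. Communication complexity of
distributed convex learning and optimization. In \emph{NIPS}, 2015.

\bibitem{BGV} C.~G. Baker, K.~A. Gallivan, and P.~Van Dooren. Low-rank
incremental methods for computing dominant singular subspaces.
\emph{Linear Algebra Appl.}, 436:2866--2888, 2012.

\bibitem{BN} A.~Bakshi and S.~Narayanan. Krylov methods are (nearly)
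optimal for low-rank approximation. In \emph{FOCS}, 2023.

\bibitem{BWZ} C.~Boutsidis, D.~P. Woodruff, and P.~Zhong. Optimal
principal component analysis in distributed and streaming models. In
\emph{STOC}, 2016. arXiv:1504.06729.

\bibitem{CGV} Y.~Chahlaoui, K.~Gallivan, and P.~Van Dooren. Recursive
calculation of dominant singular subspaces. \emph{SIAM J. Matrix Anal.
Appl.}, 25:445--463, 2003.

\bibitem{CBD} V.~Charisopoulos, A.~R. Benson, and A.~Damle.
Communication-efficient distributed eigenspace estimation. \emph{SIAM J.
Math. Data Sci.}, 3:1067--1092, 2021.

\bibitem{GLPW} M.~Ghashami, E.~Liberty, J.~M. Phillips, and D.~P. Woodruff.
Frequent Directions: simple and deterministic matrix sketching.
\emph{SIAM J. Comput.}, 45:1762--1792, 2016.

\bibitem{Ha} W.~Hackbusch. New estimates for the recursive low-rank
truncation of block-structured matrices. \emph{Numer. Math.},
132:303--328, 2016.

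\bibitem{HLR} C.~Himpe, T.~Leibner, and S.~Rave. Hierarchical approximate
proper orthogonal decomposition. \emph{SIAM J. Sci. Comput.},
40:A3267--A3292, 2018.

\bibitem{IO} M.~A. Iwen and B.~W. Ong. A distributed and incremental SVD
algorithm for agglomerative data analysis on large networks. \emph{SIAM J.
Matrix Anal. Appl.}, 37:1699--1718, 2016. arXiv:1601.07010.

\bibitem{Ma} K.~Marton. A simple proof of the blowing-up lemma.
\emph{IEEE Trans. Inform. Theory}, 32:445--446, 1986.

\bibitem{NW} N.~Nisan and A.~Wigderson. Rounds in communication complexity
revisited. \emph{SIAM J. Comput.}, 22:211--219, 1993.

\bibitem{OV} F.~Otto and C.~Villani. Generalization of an inequality by
Talagrand and links with the logarithmic Sobolev inequality.
\emph{J. Funct. Anal.}, 173:361--400, 2000.

\bibitem{Sa} Y.~Saad. \emph{Numerical Methods for Large Eigenvalue
Problems}, revised edition. SIAM, 2011.

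\bibitem{SAR} M.~Simchowitz, A.~El Alaoui, and B.~Recht. Tight query
complexity lower bounds for PCA via finite sample deformed Wigner law. In
\emph{STOC}, 2018.

\bibitem{Wo} D.~P. Woodruff. Low rank approximation lower bounds in
row-update streams. In \emph{NIPS}, 2014.

\end{thebibliography}

\end{document}
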